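\documentclass[12pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\ii}{\mathrm i}
\newcommand{\ep}{\epsilon}
\newcommand{\wto}{\rightharpoonup}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Limit theorems for locally square integrable functions of an endogenous integrated process, with applications in nonlinear cointegrating regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $x_t$ be a scalar integrated process with short or long memory linear increments, whose innovations have a bounded density and a polynomially decaying characteristic function. Let $u_t$ be a stationary near-epoch dependent error, which may depend on past, present and future innovations. We determine all limit laws of $n^{-1/2}\sum_{t\le n}g_n(x_t/d_n)'u_t$, where $d_n^2=\E x_n^2$ and $g_n$ is any sequence of measurable functions that is bounded in $L^2_{loc}$ and satisfies a Lindeberg condition. Each limit is the sum of a stochastic integral, a quadratic covariation, and a normal variate mixed by local time. The first two terms are determined by the weak limit of $g_n$. The third is determined by the places and frequencies at which $g_n$ fails to converge strongly. As an application, consider regressions that are linear in the parameters, with a regressor whose increments have short memory. Under summability and nondegeneracy conditions, a single derivative-free modification of least squares gives asymptotically normal and chi-square test statistics for this whole class of regression functions.
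\end{abstract}

\section{Introduction}

Let $x_t$ be an integrated process such that $x_{[nr]}/d_n\Rightarrow X_r$, where $d_n^2=\E x_n^2$ and $X$ is a Brownian motion or a fractional Brownian motion. Let $u_t$ be a stationary random vector with mean zero. This paper studies the sample covariance
\begin{equation}\label{Sn}
S_n=\frac1{\sqrt n}\sum_{t=1}^n g_n(x_t/d_n)'\,u_t .
\end{equation}
The dependence of $g_n$ on $n$ absorbs normalizations and bandwidths. The scores of parametric and kernel estimators in nonlinear cointegrating regression therefore have this form.

Since \citet{PP99,PP01}, the limit theory for $S_n$ has been developed one function class at a time. When $u_t$ is serially dependent and correlated with the regressor, there are two main bodies of results.

The first concerns a fixed function $g_n=g$. The limit is a stochastic integral plus, under short memory, a bias that involves the derivative of $g$. See \citet{IP08}, \citet{LW10}, \citet{CP11}, \citet{LPWW}, \citet{PW18} and \citet{HPW}. These results use smoothness of $g$ or a special form, such as a power function. Averages of merely locally integrable functions are well understood \citep{Po04,BH06}, but those results do not cover the centered sum (\ref{Sn}).

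The second concerns integrable functions and kernels. Here the limit is mixed normal, with variance proportional to the local time of $X$ at one point. See \citet{Je08}, \citet{WP09,WP24}, \citet{CW15} and, for shrinking threshold windows, \citet{CS26}.

Inference is divided in the same way. In particular, the nonlinear versions of the fully modified estimator of \citet{PH90}, such as that in \citet{LPWW}, are designed for the first class.

\citet{W26} recently showed that a stochastic integral and a mixed normal variate appear together in the limit of martingale arrays $n^{-1/2}\sum H(x_{nj},u_{nj})\ep_{nj}$. There $H$ is a fixed function, piecewise continuous in its nonstationary argument. His Remark 2.2 points out that rescaling this argument leads to a different theory. This raises two questions. What is the full set of limits when the function varies freely with $n$? And what is left of the answer without the martingale structure?

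We answer both questions for a scalar regressor with linear increments and sufficiently regular innovations. We assume only that $g_n$ is bounded in $L^2_{loc}$ and satisfies a Lindeberg condition. Theorem \ref{main} shows that the subsequential limits of $S_n$ are exactly the variables
\begin{equation}\label{intro}
\int_0^1g(X_r)'dU_r+\Lambda_-'[g(X),X]_1+\Big(\int L(1,x)\,\rho(dx)\Big)^{1/2}\N .
\end{equation}
Here $g$ is a weak limit of $g_n$, $L$ is the local time of $X$, and the middle term is present only under short memory. The measure $\rho$ records the $L^2$ mass that is lost in the weak limit. Mass lost at frequency $\theta$, in the original units of $x_t$, is weighted by
\[
\Sigma(\theta)=\sum_{j\in\mathbb Z}\E\big[u_0u_j'e^{\ii\theta(x_j-x_0)}\big].
\]
The two bodies of results above correspond to $\rho=0$, and to $g=0$ with $\rho$ a point mass. To our knowledge, even the case of a fixed $g\in L^2_{loc}$ is new for errors of this generality. The theorem does not contain Wang's abstract result, which allows multivariate arrays and needs no density.

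Formula (\ref{intro}) also shows how to do inference. Under short memory, standard inference can be restored for all functions at once by removing two one-sided long-run covariances, and two control variables are enough to do so. Theorem \ref{reg} gives the resulting Wald and $t$ statistics. They use neither derivatives of the regression function nor knowledge of its class or rate.

Several ideas are borrowed. The measure $\rho$ is a weighted form of the defect and Wigner measures of \citet{Ta90}, \citet{Ge91} and \citet{LP93}. The covariation of an $L^2_{loc}$ function of Brownian motion is due to \citet{BY81} and \citet{FPS}. The extra normal variate is familiar from \citet{PSV}, and we identify it as in \citet{Ja97}. Fourier methods for functionals of random walks are developed in \citet{BI95}, and our use of a John--Nirenberg inequality is in the spirit of \citet{Le22}. The main new estimate is Lemma \ref{bound}, which controls $S_n$ by the $L^2$ norm of $g_n$ alone, with no logarithmic loss.

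Section 2 gives the limit theorems, Section 3 the regression application, and Section 4 the proofs. We write $|\cdot|$ for Euclidean and operator norms, $\|Z\|_\kappa=(\E|Z|^\kappa)^{1/\kappa}$, $\|h\|^2=\int|h|^2dx$ and $\hat h(\theta)=\int e^{-\ii\theta x}h(x)dx$. A prime denotes the transpose and a star the conjugate transpose. The symbol $\wto$ means weak convergence in $L^2$ of each bounded interval. Positive constants $c,C$ may differ from line to line.

\section{Main results}

Let $\lambda_t$, $t\in\mathbb Z$, be i.i.d.\ random elements. Put $\F_k=\sigma(\lambda_t,t\le k)$ and $\E_k=\E(\cdot\mid\F_k)$. Let $1\le p\le\infty$, where $\R^\infty$ is the Hilbert space of square summable sequences.

\begin{assump}\label{ax}
The variable $\nu_t=\nu(\lambda_t)$ has mean $0$, variance $1$ and a bounded density. Its characteristic function satisfies $\psi(\theta)=O(|\theta|^{-c})$ as $|\theta|\to\infty$, for some $c>0$. Moreover $x_0=0$ and $x_t-x_{t-1}=\xi_t=\sum_{j\ge0}\phi_j\nu_{t-j}$ for $t\in\mathbb Z$, where $\phi_0\ne0$ and one of the following holds:
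\begin{itemize}
\item[\bf SM.] $\sum_j|\phi_j|<\infty$ and $\phi=\sum_j\phi_j>0$; in this case put $H=1/2$.
\item[\bf LM.] $\phi_j\sim j^{H-3/2}l(j)$, where $1/2<H<1$ and $l>0$ is slowly varying.
\end{itemize}
\end{assump}

\begin{assump}\label{au}
$u_t=u(\lambda_{t+j},j\in\mathbb Z)\in\R^p$ has mean zero, and
\[
\|u\|_*:=\|u_0\|_2+\sum_{m\ge1}\big\|u_0-\E(u_0\mid\lambda_j,|j|\le m)\big\|_2<\infty .
\]
\end{assump}

\begin{assump}\label{ag}
The functions $g_n:\R\to\R^p$ are Borel and, for all $A,\ep>0$,
\[
{\rm(a)}\ \ \sup_n\int_{|x|\le A}|g_n|^2dx<\infty,\qquad
{\rm(b)}\ \ \int_{|x|\le A}|g_n|^2I(|g_n|>\ep\sqrt n)\,dx\to0 .
\]
\end{assump}

We next describe the limit. Let $W$ be a two-sided standard Brownian motion. On $[0,1]$, let $(W,U)$ be a Brownian motion whose covariance is the long-run covariance of $(\nu_t,u_t)$, independent of $\{W_r\}_{r\le0}$. Thus $U$ has covariance $\Omega=\sum_j\E u_0u_j'$.

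Put $X_n(r)=x_{[nr]}/d_n$. Its limit is $X=W$ under {\bf SM}. Under {\bf LM} it is the standard fractional Brownian motion
\[
X_r=c_H\int_{-\infty}^r\big[(r-v)_+^{H-1/2}-(-v)_+^{H-1/2}\big]dW_v .
\]
The local time $L(r,x)$ of $X$ is jointly continuous and $\sup_x\E L(1,x)^2<\infty$; see \citet{GH80}.

Under {\bf SM} define
\[
\Lambda_-=\frac1\phi\sum_{j\le0}\E\xi_ju_0,\qquad \Lambda_+=\frac1\phi\sum_{j\ge1}\E\xi_ju_0,
\]
so that $\E W_1U_1=\Lambda_-+\Lambda_+$. Under {\bf LM} put $\Lambda_\pm=0$. For $g\in L^2_{loc}$ let
\begin{equation}\label{Ig}
\mathcal I(g)=\int_0^1g(X_r)'dU_r+2\Lambda_-'\Big\{\int_0^{W_1}g(x)dx-\int_0^1g(W_r)dW_r\Big\}.
\end{equation}
Twice the expression in braces is the covariation $[g(W),W]_1$. For smooth $g$ it equals $\int_0^1\dot g(W_r)dr$, by It\^o's formula.

Finally, let
\[
\Gamma_j(\theta)=\E\big[u_0u_j'e^{\ii\theta x_j}\big],\qquad \Sigma(\theta)=\sum_{j\in\mathbb Z}\Gamma_j(\theta)\quad(\theta\ne0).
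\]
Lemma \ref{symbol} shows that $\Sigma$ is nonnegative definite and extends continuously to $[-\infty,\infty]$, with
\begin{equation}\label{ends}
\Sigma(0)=\Omega-2(\Lambda_+\Lambda_-'+\Lambda_-\Lambda_+'),\qquad \Sigma(\pm\infty)=\E u_0u_0' .
\end{equation}
For $h\in L^2$ put
\[
Q_n(h)=\frac1{2\pi}\int\hat h(\theta)^*\,\Sigma(\theta/d_n)\,\hat h(\theta)\,d\theta .
\]

\begin{thm}\label{main}
Suppose that Assumptions \ref{ax}--\ref{ag} hold.
\begin{itemize}
\item[(i)] Every subsequence has a further subsequence along which, for some $g\in L^2_{loc}$ and some locally finite measure $\rho\ge0$,
\begin{equation}\label{cond}
g_n\wto g,\qquad Q_n\big(a\,(g_n-g)\big)\to\int a^2d\rho\quad\mbox{for all real } a\in C_c^\infty(\R).
\end{equation}
\item[(ii)] Along any sequence satisfying (\ref{cond}),
\begin{equation}\label{limit}
(X_n,S_n)\Rightarrow\Big(X,\ \mathcal I(g)+\Big(\int L(1,x)\rho(dx)\Big)^{1/2}\N\Big),
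\end{equation}
where $\N$ is standard normal and independent of $(W,U)$.
\item[(iii)] If $\E|u_0|^2>0$, every pair $(g,\rho)$ as in (i) arises from some sequence satisfying Assumption \ref{ag}.
\end{itemize}
\end{thm}

Inference also requires sample variances. For an integer $\ell=\ell_n\ge1$, define the Bartlett estimator \citep{NW87}
\[
V_n=\sum_{s,t=1}^n\Big(1-\frac{|t-s|}{\ell}\Big)_+z_sz_t,\qquad z_t=n^{-1/2}g_n(x_t/d_n)'u_t .
\]

\begin{thm}\label{var}
Suppose that Assumptions \ref{ax}--\ref{ag} hold. The following limits are joint with $X_n\Rightarrow X$.
\begin{itemize}
\item[(i)] If $p=1$ and $g_n^2dx\to\mu$ vaguely, then for each $r\in[0,1]$,
\[
\frac1n\sum_{t\le nr}g_n^2(x_t/d_n)\to_D\int L(r,x)\mu(dx).
\]
\item[(ii)] Suppose that (\ref{cond}) holds, $\ell\to\infty$, $\ell/n\to0$, and either $\Lambda_-=0$ or $\Lambda_+=0$. Then
\[
V_n\to_D\int_0^1g(X_r)'\Omega\,g(X_r)\,dr+\int L(1,x)\rho(dx).
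\]
\end{itemize}
\end{thm}

These limits are functions of $X$, so they are also joint with each other and with (\ref{limit}).

\begin{rem}
Assumption \ref{au} needs only two moments and no exogeneity. Taking $p=\infty$ allows summands $\sum_ig_{n,i}(x_t/d_n)u_{t,i}$ in which the stationary and nonstationary arguments do not separate.

If $x_t$ is a random walk, $g_n(x)=x$ and $u_t=K(\nu_t)\nu_{t+1}$ with $\E K^2(\nu_0)<\infty$, then $\rho=0$ and $\Lambda_-=0$. Splitting $U$ into $\E K(\nu_0)W$ and an independent part gives the first limit in Corollary 2.1 of \citet{W26}. So the mixed normal term of that paper is contained in $\int g(X)'dU$, and the last term of (\ref{limit}) is an additional one.
\end{rem}

\begin{rem}
Assumption \ref{ag}(a) cannot be dropped. Let $u_t$ be i.i.d.\ $N(0,1)$ and independent of the regressor. Suppose that (b) holds but $\int_{|x|\le A}g_n^2dx\to\infty$. Apply Theorem \ref{var}(i), along a subsequence, to $g_nI(|x|\le A)$ divided by its norm. It shows that the conditional variance of $S_n$ is not tight, so neither is $S_n$. For a kernel with bandwidth $\tau_n$, condition (b) is the usual requirement $n\tau_n/d_n\to\infty$.
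\end{rem}

Once $\Sigma$ is known, checking (\ref{cond}) is a deterministic calculation. Here are four examples.

\begin{cor}\label{cor}
Suppose that Assumptions \ref{ax} and \ref{au} hold with $p=1$.
\begin{itemize}
\item[(a)] For every $g\in L^2_{loc}$, $\ n^{-1/2}\sum_{t\le n}g(x_t/d_n)u_t\to_D\mathcal I(g)$.
\item[(b)] Let $f\in L^2$ and $\tau_n\to\tau\in[0,\infty]$, with $\tau_n/d_n\to0$ and $n\tau_n/d_n\to\infty$. Then
\[
\Big(\frac{d_n}{n\tau_n}\Big)^{1/2}\sum_{t\le n}f(x_t/\tau_n)u_t\to_D\Big(\frac{L(1,0)}{2\pi}\int|\hat f(\theta)|^2\Sigma(\theta/\tau)d\theta\Big)^{1/2}\N .
\]
\item[(c)] If $f(x)=\sum_kc_ke^{\ii kx}$ is real and $\sum|c_k|^2<\infty$, then
\[
n^{-1/2}\sum_{t\le n}f(x_t)u_t\to_Dc_0U_1+\Big(\sum_{k\ne0}|c_k|^2\Sigma(k)\Big)^{1/2}\N .
\]
\item[(d)] $\displaystyle\Big(\frac{d_n}{n\log d_n}\Big)^{1/2}\sum_{t\le n}(1+|x_t|)^{-1/2}u_t\to_D\big(2\Sigma(0)L(1,0)\big)^{1/2}\N$.
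\end{itemize}
\end{cor}

The variances in this corollary can be very different. Let $x_t$ be a standard Gaussian random walk and $u_t=\nu_t+\nu_{t+1}$. Then
\[
\Sigma(\theta)=2+2e^{-\theta^2/2}-\frac{2\theta^2}{e^{\theta^2/2}-1}.
\]
The long-run variance is $\Omega=4$. The variance factor in (b) is $2$ for a shrinking bandwidth and $0$ for a diverging one.

\section{A regression application}

Consider the model
\begin{equation}\label{model}
y_t=\beta'f_n(x_t)+u_t,\qquad t=1,\dots,n,
\end{equation}
where $f_n:\R\to\R^q$ is known, $q$ is fixed, $u_t$ is scalar, and $x_0,\dots,x_{n+1}$ are observed. Section 3.1 gives the assumption on $f_n$ and the estimator. Section 3.2 gives the limit theory.

\subsection{Assumption on $f_n$ and the estimator}

\begin{assump}\label{af}
There are invertible matrices $D_n$ such that $g_n(x)=D_n^{-1}f_n(d_nx)$ satisfies Assumption \ref{ag}. For each $\delta>0$, the smallest eigenvalue of $\int_{|x|\le\delta}g_ng_n'dx$ has a positive lower limit.
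\end{assump}

Functions of different types may be mixed. For example, $f_n(x)=(1,\,x,\,I(x>0),\,\sin x,\,e^{-x^2})'$ qualifies, with $D_n={\rm diag}(1,d_n,1,1,d_n^{-1/2})$. The matrices $D_n$ are not used in any computation below.

Let $v_t=(\xi_t,\xi_{t+1})'$. Under {\bf SM} put $\gamma_0=\E\xi_0^2$, $\gamma=\sum_{j\ge1}\E\xi_0\xi_j$ and
\begin{equation}\label{pi}
\pi=\phi\begin{pmatrix}\gamma_0+\gamma&\gamma\\ \gamma&\gamma_0+\gamma\end{pmatrix}^{-1}\begin{pmatrix}\Lambda_-\\ \Lambda_+\end{pmatrix},\qquad e_t=u_t-\pi'v_t .
\end{equation}
The determinant of the matrix is $\gamma_0\phi^2>0$. By construction, both $\Lambda_-$ and $\Lambda_+$ vanish for the process $e_t$. Write $\Sigma_e$ for the function $\Sigma$ of this process.

Let $\hat u_t$ be the least squares residuals from (\ref{model}). Estimate $\pi$ by
\[
\hat\pi=\Big(\sum_{t=\ell}^{n-\ell}\iota_tv_t'\Big)^{-1}\sum_{t=\ell}^{n-\ell}\iota_t\hat u_t,\qquad \iota_t=(x_t-x_{t-\ell},\ x_{t+\ell}-x_t)' .
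\]
Regress $y_t-\hat\pi'v_t$ on $f_n(x_t)$, and call the coefficient $\hat\beta$ and the residuals $\hat e_t$. Put
\[
F_n=\sum_{t=1}^nf_n(x_t)f_n(x_t)',\qquad
B_n=\sum_{s,t=1}^n\Big(1-\frac{|t-s|}\ell\Big)_+f_n(x_s)f_n(x_t)'\hat e_s\hat e_t .
\]

\subsection{Asymptotics of $\hat\beta$}

\begin{thm}\label{reg}
Suppose that Assumptions \ref{ax}, \ref{au} and \ref{af} hold, with {\bf SM} and $\sum_jj|\phi_j|<\infty$. Suppose also that $\inf_\theta\Sigma_e(\theta)>0$, $\ell\to\infty$ and $\ell/n\to0$. Then $\sqrt nD_n'(\hat\beta-\beta)=O_P(1)$ and, for any nonzero vectors $c_n\in\R^q$,
\begin{equation}\label{wald}
(\hat\beta-\beta)'F_nB_n^{-1}F_n(\hat\beta-\beta)\to_D\chi_q^2,\qquad
\frac{c_n'(\hat\beta-\beta)}{(c_n'F_n^{-1}B_nF_n^{-1}c_n)^{1/2}}\to_DN(0,1).
\end{equation}
Under {\bf LM}, set $\hat\pi=\pi=0$ and drop the summability condition on $\phi_j$. The conclusions then hold if, in addition, $g_n\wto0$ or $\E W_1U_1=0$.
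\end{thm}

\begin{rem}
The condition on $\Sigma_e$ plays the role of a positive spectral density. It holds, for instance, if $u_t$ has a nondegenerate additive i.i.d.\ component that is independent of the regressor and of the rest of the error. The correction is related to that of \citet{PH90} and to leads and lags regression \citep{SC04}. It needs only two controls because it removes only $\Lambda_\pm$. The error $e_t$ may remain correlated with $\xi_s$ at every lead and lag.
\end{rem}

\begin{rem}
The proof also gives a test of $\beta=\beta_0$ in the model $y_t=f(x_t,\Delta x_t,\dots,\Delta x_{t-d},\beta)+u_t$ of \citet{W26}, with no condition on $f$. Under the null hypothesis $u_t$ is observed. Compute $\hat\pi$ from $u_t$, put $\hat e_t=u_t-\hat\pi'v_t$, and take any instrument $f_n$ satisfying Assumption \ref{af}. Under the conditions of Theorem \ref{reg},
\[
\Big(\sum_tf_n(x_t)\hat e_t\Big)'B_n^{-1}\Big(\sum_tf_n(x_t)\hat e_t\Big)\to_D\chi^2_q .
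\]
We do not obtain a pivotal statistic under {\bf LM} when both $g\ne0$ and $\E W_1U_1\ne0$.
\end{rem}

\section{Proofs}

We first deduce the theorems from three lemmas. The lemmas are proved in Sections 4.5--4.7, using the Fourier estimates of Section 4.4.

\subsection{Proofs of Theorems \ref{main} and \ref{var}}

A mean zero process $u$ has \emph{range} $m\ge1$ if $u_t$ is a function of $\lambda_{t-m},\dots,\lambda_{t+m}$. It is \emph{simple} if it also is bounded and has finitely many nonzero coordinates. The summands in Assumption \ref{au} are nonincreasing. Conditioning on windows of dyadic length therefore gives
\begin{equation}\label{dyadic}
u=\sum_{k\ge0}u^{k},\qquad u^k\mbox{ has range }2^k,\qquad \sum_k2^k\|u_0^k\|_2\le C\|u\|_* .
\end{equation}
For a process of range $m$ we have $\|u\|_*\le m\|u_0\|_2$. Hence simple processes are dense for $\|\cdot\|_*$. Also ${\rm tr}\,\Omega\le C\|u\|_*^2$ and $|\Lambda_\pm|\le C\sum_k|\E\nu_ku_0|\le C\|u\|_*$.

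We write $S_n(h,u)$, $V_n(h,u)$ and $\mathcal I(h,u)$ to show the function and the process. For weights $w_j\in[0,1]$ put $G^w=\Gamma_0+2\sum_{j\ge1}w_j\Gamma_j$. For $h\in L^2$ define the real function
\[
\rho_n^w[h,u](x)=h(x)'(T_n^wh)(x),\qquad \widehat{T_n^wh}(\theta)=G^w(\theta/d_n)\hat h(\theta).
\]
We omit $w$ when all weights are one.

\begin{lem}\label{symbol}
Under Assumptions \ref{ax} and \ref{au} the following hold.
\begin{itemize}
\item[(a)] $\sup_\theta\sum_j|\E u_0\tilde u_j'e^{\ii\theta x_j}|\le C\|u\|_*\|\tilde u\|_*$ for any two processes $u,\tilde u$.
\item[(b)] The restrictions of $G$ and of $\Sigma=(G+G^*)/2$ to $\theta\ne0$ extend continuously to $[-\infty,\infty]$. Moreover $\Sigma\ge0$ and (\ref{ends}) holds.
\item[(c)] $\lim_{J\to\infty}\sup_\theta\sum_{j\ge J}|\Gamma_j(\theta)|\le C|\Lambda_-||\Lambda_+|$.
\item[(d)] For $a\in C_c^\infty$, $\ \sup_{\|h\|\le1}\big|\int a^2\rho_n[h,u]dx-Q_n(ah)\big|\to0$.
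\end{itemize}
\end{lem}

By (a), the map $(h,u)\mapsto\rho_n^w[h,u]\in L^1$ is bounded and Lipschitz on bounded sets, uniformly in $n$ and $w$.

\begin{lem}\label{bound}
Under Assumptions \ref{ax} and \ref{au}, for all $n,\ell\ge1$ and $h\in L^2$,
\[
\E|S_n(h,u)|+\E V_n(h,u)^{1/2}\le C\|h\|\,\|u\|_* .
\]
\end{lem}

The third lemma is stated under a restriction that we then remove.
\begin{itemize}
\item[\bf R:] $u$ is simple. The functions $h_n$ are smooth and supported in a fixed bounded interval, with $\sup_n\|h_n\|<\infty$ and $\sup_x|h_n(x)|=o(\sqrt n)$.
\end{itemize}
Let $W_n$ and $U_n$ be the partial sum processes of $\nu_t$ and $u_t$, divided by $\sqrt n$, with $W_n$ two-sided. For simple $u$ we have $(W_n,U_n,X_n)\Rightarrow(W,U,X)$. This follows from the invariance principles for linear processes \citep[Chapter 2]{W15} and for finitely dependent sequences, since $X$ is a function of $W$.

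Under {\bf R}, let $z_t=n^{-1/2}h_n(x_t/d_n)'u_t$ for $1\le t\le n$, and $z_t=0$ otherwise. Put
\[
R_k=\frac1\ell\Big(\sum_{k-\ell<t\le k}z_t\Big)^2,\qquad \Xi_n(r)=\sum_{k\le nr}R_k .
\]
Then $V_n=\sum_kR_k$. In particular, $V_n^{1/2}$ is a seminorm of the sequence $(z_t)$.

\begin{lem}\label{core}
Suppose that Assumption \ref{ax} and {\bf R} hold, and that $\rho_n^w[h_n,u]dx$ converges weakly to a finite signed measure $\rho$. Put $\Xi(r)=\int L(r,x)\rho(dx)$.
\begin{itemize}
\item[(A)] If $w_j\equiv1$ and $h_n\wto0$, then $(W_n,U_n,S_n(h_n,u))\Rightarrow(W,U,\Xi(1)^{1/2}\N)$.
\item[(B)] If $w_j=(1-j/\ell)_+$ and $1\le\ell=o(n)$, then $(X_n,\Xi_n(r))\Rightarrow(X,\Xi(r))$ for each $r$, and $V_n-\Xi_n(1)\to_P0$.
\end{itemize}
\end{lem}

\medskip\noindent\emph{Proof of Theorem \ref{main}(i).}
Pass to a subsequence with $g_n\wto g$. For each integer $A$, the functions $\rho_n[(g_n-g)I(|x|\le A),u]$ are bounded in $L^1$. Along a diagonal subsequence they converge weakly to signed measures $\rho_A$. For $a$ supported in $(-A,A)$, Lemma \ref{symbol}(d) gives
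\[
\int a^2d\rho_A=\lim_nQ_n(a(g_n-g))\ge0 .
\]
So the restrictions of $\rho_A$ to $(-A,A)$ are nonnegative and consistent. They define $\rho$.

\medskip\noindent\emph{Proof of Theorem \ref{main}(ii).}
First let $g\in C_c^\infty$ and let $u$ be simple, of range $m$. We recall the standard argument showing that
\begin{equation}\label{smooth}
(W_n,U_n,X_n,S_n(g,u))\Rightarrow(W,U,X,\mathcal I(g,u)).
\end{equation}
With $P_k=\E_k-\E_{k-1}$ we have $u_t=\sum_{|k-t|\le m}P_ku_t$. Put
\[
\zeta_k=\sum_tP_ku_t,\qquad \tilde\zeta_k=\sum_t(x_t-x_{k-1})P_ku_t .
\]
Expand $g(x_t/d_n)$ at $x_{k-1}/d_n$. The remainder is $O_P(\sqrt n/d_n^2)$, so
\[
S_n(g,u)=\frac1{\sqrt n}\sum_{k=1}^ng(x_{k-1}/d_n)'\zeta_k+\frac{\sqrt n}{d_n}\cdot\frac1n\sum_{k=1}^n\dot g(x_{k-1}/d_n)'\tilde\zeta_k+o_P(1).
\]
The $\zeta_k$ are bounded martingale differences whose partial sums differ from those of $u_t$ by $O(1)$. By Theorem 2.2 of \citet{KP91}, the first term converges jointly to $\int g(X)'dU$.

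Under {\bf LM} the second term vanishes, because $\sqrt n/d_n\to0$. Under {\bf SM} we have $\sqrt n/d_n\to1/\phi$ and
\[
\E\tilde\zeta_0=\sum_{k\le j\le0}\E\xi_jP_ku_0=\phi\Lambda_- .
\]
The ergodic theorem on blocks of length $\delta n$, with the asymptotic equicontinuity of $X_n$, lets us replace $\tilde\zeta_k$ by its mean. It\^o's formula then gives (\ref{smooth}).

Now consider the general case. Multiply $g_n$ by a function $a_0\in C_c^\infty$ that equals one on $[-A,A]$. This replaces $(g,\rho)$ by $(a_0g,a_0^2\rho)$. It leaves $S_n$ unchanged on $\{\sup|X_n|<A\}$, and the limit unchanged on $\{\sup|X|<A\}$. We may therefore assume that the $g_n$ have a common compact support.

By Lemma \ref{symbol}(d), $\rho_n[g_n-g,u]dx\to\rho$ weakly. The sequence $g_n-g$ satisfies Assumption \ref{ag}. Truncate it at $\ep_n\sqrt n$, with $\ep_n\to0$ slowly, and mollify. This gives $h_n$ as in {\bf R} with $\|g_n-g-h_n\|\to0$.

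Fix $\ep\in(0,1)$. Choose $\tilde g\in C_c^\infty$ and a simple $\tilde u$ with $\|g-\tilde g\|+\|u-\tilde u\|_*\le\ep$. Every subsequence has a further one along which $\rho_n[h_n,\tilde u]dx\to\tilde\rho$ weakly. Here $\tilde\rho\ge0$, and the total variation of $\tilde\rho-\rho$ is at most $C\ep$. Let $\tilde U$ be the Brownian motion attached to $\tilde u$. The limit in (\ref{smooth}) is a function of $(W,\tilde U)$, so Lemma \ref{core}(A) yields
\[
\big(X_n,S_n(\tilde g+h_n,\tilde u)\big)\Rightarrow\Big(X,\ \mathcal I(\tilde g,\tilde u)+\Big(\int L(1,x)\tilde\rho(dx)\Big)^{1/2}\N\Big).
\]
By Lemma \ref{bound}, the sum on the left is within $C\ep+o(1)$ of $S_n$ in $L^1$.

On the right, realize $(W,U,\tilde U)$ with the long-run covariance of $(\nu,u,\tilde u)$. The density of $X_r$ is at most $r^{-H}$, so $\E|\mathcal I(h,u)|\le C\|h\|\|u\|_*$ for all $h$ and $u$. Hence the variable on the right is within $C\ep^{1/2}$ in $L^1$ of the limit in (\ref{limit}). Since $\ep$ is arbitrary, (\ref{limit}) follows.

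\medskip\noindent\emph{Proof of Theorem \ref{main}(iii).}
Choose $c\in\R^p$ with $\E(c'u_0)^2=1$. Choose $\varphi_n\in C_c^\infty$ with $\varphi_n^2dx\to\rho$ vaguely and $\sup|\varphi_n|=o(\sqrt n)$. Put
\[
g_n(x)=g(x)+\sqrt2\,\varphi_n(x)\cos(k_nx)\,c .
\]
Assumption \ref{ag} holds for any $k_n$. For fixed $n$ and $a$, (\ref{ends}) shows that $Q_n(a(g_n-g))\to\int a^2\varphi_n^2dx$ as $k_n\to\infty$. A diagonal choice of $k_n$, over a countable dense set of test functions, gives (\ref{cond}).

\medskip\noindent\emph{Proof of Theorem \ref{var}.}
Localize as above, and take $h_n$ as in {\bf R} with $\|g_n-h_n\|\to0$. Part (i) follows from Lemmas \ref{bound} and \ref{core}(B) with $\ell=1$, taking for $u_t$ independent random signs. In that case $\rho_n^w[h_n,u]=h_n^2$.

For (ii), note that $\Sigma(0)=\Omega$. Also $\Sigma(\cdot/d_n)\widehat{ag}\to\Omega\,\widehat{ag}$ in $L^2$, while $a(g_n-g)$ tends weakly to zero. Therefore
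\begin{equation}\label{total}
Q_n(ag_n)\to\int a^2d\bar\rho,\qquad \bar\rho=g'\Omega g\,dx+\rho .
\end{equation}
Lemma \ref{symbol}(c) shows that $G^w\to G$ uniformly on $\theta\ne0$ for the Bartlett weights. Hence $\rho_n^w[h_n,u]dx\to\bar\rho$ weakly.

Take a simple $\tilde u$ within $\ep$ of $u$. Every weak limit point of $\rho_n^w[h_n,\tilde u]dx$ is within $C\ep$ of $\bar\rho$ in total variation. By Lemma \ref{bound},
\[
\E\big|V_n(g_n,u)^{1/2}-V_n(h_n,\tilde u)^{1/2}\big|\le C\ep+o(1).
\]
Apply Lemma \ref{core}(B) along subsequences and let $\ep\to0$. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor}}

Assumption \ref{ag} is immediate in each case. In (a), $\rho=0$.

In (b), $g_n(x)=(d_n/\tau_n)^{1/2}f(d_nx/\tau_n)\wto0$ and $\|ag_n-a(0)g_n\|\to0$. Moreover $Q_n(g_n)=(2\pi)^{-1}\int|\hat f(\theta)|^2\Sigma(\theta/\tau_n)d\theta$, and dominated convergence applies.

In (c), $g_n(x)=f(d_nx)\wto c_0$. For a trigonometric polynomial, the Fourier transform of $a(g_n-c_0)$ is $\sum_{k\ne0}c_k\hat a(\theta-kd_n)$. Thus $\rho=\sum_{k\ne0}|c_k|^2\Sigma(k)\,dx$. The general case follows because $\Sigma$ is bounded.

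In (d), $g_n(x)=(d_n/\log d_n)^{1/2}(1+d_n|x|)^{-1/2}\wto0$ and $g_n^2dx\to2\delta_0$ vaguely. The derivative of $ag_n$ has $L^2$ norm $o(d_n)$. So the mass of $|\widehat{ag_n}|^2$ outside $\{|\theta|\le\ep d_n\}$ vanishes for each $\ep>0$, and $\rho=2\Sigma(0)\delta_0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{reg}}

Consider {\bf SM}. Since $\sum j|\phi_j|<\infty$, both $v_t$ and $e_t$ satisfy Assumption \ref{au}. It suffices to argue along subsequences. By polarization we may assume that $g_ng_n'dx$ converges vaguely to a matrix measure $\mu$, and that (\ref{cond}) holds for $(c'g_n,e)$ for every $c\in\R^q$. Write $g_{nt}=g_n(x_t/d_n)$ and
\[
Y_n=\frac1n\sum_tg_{nt}g_{nt}',\qquad Z_n=\frac1{\sqrt n}\sum_tg_{nt}e_t .
\]
Let $\mathbf V_n$ be the Bartlett matrix of the summands of $Z_n$.

For the process $e$ we have $\Lambda_\pm=0$. Its Brownian motion is therefore independent of $W$, and (\ref{Ig}) has no second term. Theorems \ref{main} and \ref{var} and the Cram\'er--Wold device give
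\begin{equation}\label{joint}
(Y_n,\mathbf V_n,Z_n)\to_D(Y,\mathbf V,\mathbf V^{1/2}\N_q),\qquad Y=\int L(1,x)\mu(dx).
\end{equation}
Here $\mathbf V$ is a function of $X$, and $\N_q$ is standard normal and independent of $X$. Since $L(1,\cdot)$ is continuous and $L(1,0)>0$ a.s., Assumption \ref{af} gives $Y>0$ a.s. By (\ref{total}), $\mathbf V\ge(\inf\Sigma_e)Y>0$ a.s.

We next show that $\hat\pi\to_P\pi$. Let $u,\tilde u$ be scalar processes of range $m$, and consider
\[
\frac1n\sum_tu_t\sum_{0\le j<\ell}\tilde u_{t-j}.
\]
The variables $u_t\sum_{2m<j<\ell}\tilde u_{t-j}$ have mean zero and are uncorrelated at distances greater than $2m$. Their variance is at most $Cm\ell\|u_0\|_2^2\|\tilde u_0\|_2^2$. So the lags $j>2m$ contribute at most $Cm(\ell/n)^{1/2}\|u_0\|_2\|\tilde u_0\|_2$ in $L^2$. The ergodic theorem handles the other lags.

The displayed average thus converges in $L^1$ to $\sum_{j\ge0}\E u_0\tilde u_{-j}$, and its $L^1$ norm is at most $Cm\|u_0\|_2\|\tilde u_0\|_2$. By (\ref{dyadic}), the convergence extends to all processes satisfying Assumption \ref{au}. Leads are treated in the same way. Hence $n^{-1}\sum\iota_tv_t'$ converges to the matrix in (\ref{pi}), and $n^{-1}\sum\iota_tu_t\to_P\phi(\Lambda_-,\Lambda_+)'$.

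By Theorem \ref{main} and $Y>0$, we have $\sum(\hat u_t-u_t)^2=O_P(1)$. Since $\E|\iota_t|^2\le C\ell$, replacing $u_t$ by $\hat u_t$ costs $O_P((\ell/n)^{1/2})$. Thus $\hat\pi\to_P\pi$. As $n^{-1/2}\sum g_{nt}v_t'=O_P(1)$, it follows that
\[
\sqrt nD_n'(\hat\beta-\beta)=Y_n^{-1}Z_n+o_P(1).
\]

It remains to replace $e_t$ by $\hat e_t$ in $\mathbf V_n$. We have
\[
\hat e_t-e_t=-(\hat\pi-\pi)'v_t-(\hat\beta-\beta)'D_ng_{nt}.
\]
After multiplication by $n^{-1/2}g_{nt}$, the first term has Bartlett seminorm $o_P(1)$, by Lemma \ref{bound} and localization. The squared seminorm of the second is at most
\[
O_P(1)\Big(\frac1n\sum_t|g_{nt}|^2\Big)\max_s\frac1n\sum_{|t-s|<\ell}|g_{nt}|^2 .
\]
This is $o_P(1)$, because the limit in Theorem \ref{var}(i) is continuous in $r$.

Consequently $F_n=nD_nY_nD_n'$ and $B_n=nD_n(\mathbf V_n+o_P(1))D_n'$. Pass to a subsequence along which $D_n^{-1}c_n/|D_n^{-1}c_n|$ converges. Then (\ref{joint}) gives (\ref{wald}).

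Under {\bf LM}, $\Lambda_\pm=0$ by definition, and either additional condition gives (\ref{joint}). The rest of the proof is unchanged, without the steps involving $\hat\pi$. We again have $L(1,0)>0$ a.s. Indeed, by self-similarity the increasing events $\{L(r,0)>0\}$, $r>0$, coincide up to null sets. They have positive probability, and the scaling flow of fractional Brownian motion is ergodic. \hfill$\Box$

\subsection{Fourier estimates}

Put $a_i=\phi_0+\dots+\phi_i$ for $i\ge0$, and $a_i=0$ for $i<0$. For $k\ge1$, the coefficient of $\nu_k$ in $x_t$ is $a_{t-k}$. Write
\begin{gather*}
\alpha_t=d_t/\sqrt t,\qquad \sigma_t=d_t/d_n,\qquad b=(1-H)/2,\\
\omega_k(y)=(1+|y|)^{-k},\qquad \omega=\omega_2,\qquad \chi(y)=\min(y^2,y^{-2}).
\end{gather*}
The ratio $a_t/\alpha_t$ has a positive limit. Under {\bf SM}, $\alpha_t\to\phi$. Under {\bf LM}, $\alpha_t$ is regularly varying with index $H-1/2>0$. Thus, for a large integer $C_0\ge16$,
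\begin{equation}\label{coef}
\alpha_s\le C\alpha_t\ \ (s\le t),\qquad |a_i|\le C\alpha_t\ \ (i\le2t),\qquad a_i\ge c\alpha_t\ \ (t/4\le i\le2t,\ t\ge C_0).
\end{equation}
Karamata's theorem and Potter's bound give, for $N\le n$,
\begin{equation}\label{kar}
\sum_{t\le N}(n\sigma_t)^{-1}\le C(N/n)^b,\qquad \sum_{t\le N}(nt\sigma_t)^{-1/2}\le C(N/n)^{b/2}.
\end{equation}
We have $d_j/d_i\ge c(j/i)^{1/2}$ for $i\le j$. Splitting the sums at the first $j$ with $d_j|\theta|\ge1$ gives
\begin{equation}\label{chi}
\sum_{j\ge1}j^{-1}\chi(d_j\theta)^{1/2}\le C,\qquad \sum_{j\ge J}j^{-1}\chi(d_j\theta)\le C\omega(d_J\theta).
\end{equation}

Assumption \ref{ax} implies $|\psi(\theta)|\le(1+\theta^2)^{-c}$ for some $c>0$. Enlarge $C_0$ if necessary. By Bernoulli's inequality, for $t\ge C_0$ and $y\ge0$,
\begin{equation}\label{prod}
\prod_k|\psi(c_k)|\le C\omega_{12}(y)\quad\mbox{if at least $t/8$ of the $c_k$ satisfy }|c_k|\ge y/\sqrt t .
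\end{equation}

Let $u$ have range $m$, and put $\bar m=C_0m$. For $t\ge\bar m$, apply (\ref{prod}) to the innovations with $1\le k\le t/2$. It shows that $|\E_0e^{\ii\theta x_t}|\le C\omega(d_t\theta)$, and that the density of $x_t$ given $(\F_0,u_t)$ is at most $C/d_t$. Since $\phi_0\nu_t$ has a bounded density, the unconditional density of $x_t$ is at most $C/d_t$ for every $t\ge1$.

Define
\[
K_{s,j}(\eta,\theta)=\E_0\big[u_su_{s+j}'\exp\{\ii\eta x_s+\ii\theta(x_{s+j}-x_s)\}\big].
\]

\begin{lem}\label{kernel}
Let $u$ have range $m$, with $\|u_0\|_2\le1$, and let $s\ge\bar m$. For $j\ge0$,
\begin{equation}\label{K0}
|K_{s,j}(\eta,\theta)|\le C\omega_6(d_s\eta)/\omega_6(d_j\theta).
\end{equation}
For $j\ge\bar m$,
\begin{align}
|K_{s,j}(\eta,\theta)|&\le Cm\,\omega(d_s\eta)\big\{(sj)^{-1/2}\omega(d_j\theta)+j^{-1}\chi(d_j\theta)\big\},\label{K1}\\
|\Gamma_j(\theta)|&\le Cm\,(\alpha_m/\alpha_j)\,j^{-1}\chi(d_j\theta).\label{G1}
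\end{align}
The constants do not depend on $m$ or $u$. The two factors $u_s$ and $u_{s+j}$ may come from different processes of this kind.
\end{lem}

\begin{proof}
For $k\ge1$, the coefficient of $\ii\nu_k$ in the exponent is
\[
c_k=\eta a_{s-k}+\theta(a_{s+j-k}-a_{s-k}).
\]
The innovations with $k\le0$ contribute a factor of modulus one. Those with $1\le k\le s/2$ contribute $\prod\psi(c_k)$.

We have $\sum_k(a_{s+j-k}-a_{s-k})^2\le d_j^2$, so at most $s/4$ of these differences exceed $2d_j/\sqrt s$ in absolute value. For the other $k\le s/2$,
\[
\sqrt s\,|c_k|\ge(c\,d_s|\eta|-2d_j|\theta|)_+ .
\]
By (\ref{prod}), the product is at most $C\omega_6(d_s\eta)/\omega_6(d_j\theta)$. This proves (\ref{K0}).

For $j\ge\bar m$ there are three more independent groups of innovations.
\begin{itemize}
\item Those with $j/4\le k-s\le3j/4$ give a factor at most $C\omega_{12}(d_j\theta)$, by (\ref{prod}).
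\item Those with $|k-s|\le m$ give $\E[u_s\exp(\ii\sum c_k\nu_k)]$. Since $\E u_s=0$, its norm is at most $(\sum c_k^2)^{1/2}\le C\sqrt m(\alpha_m|\eta|+\alpha_j|\theta|)$.
\item Those with $|k-s-j|\le m$ similarly give a factor at most $C\sqrt m\,\alpha_m|\theta|$.
\end{itemize}
All other factors have modulus at most one. Hence
\[
|K_{s,j}|\le Cm\,\alpha_m|\theta|\,(\alpha_m|\eta|+\alpha_j|\theta|)\,\omega_6(d_s\eta)\,\omega_6(d_j\theta).
\]
Since $\alpha_m\le C\min(\alpha_s,\alpha_j)$, this gives (\ref{K1}). It also gives (\ref{G1}), because $\Gamma_j(\theta)=\E K_{s,j}(0,\theta)$.
\end{proof}

We call the last two factors in this proof the \emph{window factors} at $s$ and at $s+j$.

\subsection{Proof of Lemma \ref{symbol}}

For two processes of range $m$, (\ref{G1}) and (\ref{chi}) bound the sum in (a) by $Cm\|u_0\|_2\|\tilde u_0\|_2$. Now (a) follows from (\ref{dyadic}), since $\max(2^k,2^{k'})\le2^{k+k'}$.

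We have $\Gamma_{-j}=\Gamma_j^*$, so $\Sigma=(G+G^*)/2$. Also $\Sigma(\theta)=\lim_NN^{-1}\E ZZ^*\ge0$, where $Z=\sum_{t\le N}u_te^{-\ii\theta x_t}$. By (a), it suffices to prove the rest of (b), and (c), for simple $u$, provided the constant in (c) does not depend on $u$.

Each $\Gamma_j$ is continuous. For $j\ge1$ it vanishes at infinity, by the Riemann--Lebesgue lemma, since $x_j$ has a density. By (\ref{G1}) and (\ref{chi}), the series converges uniformly outside every neighborhood of zero. Under {\bf LM}, $\alpha_m/\alpha_j\to0$, so $\sum|\Gamma_j|$ converges uniformly on $\R$. This proves (b) and (c) under {\bf LM}.

Under {\bf SM}, for $j\ge\bar m$ the two window factors of $\Gamma_j(\theta)$ are
\[
\ii\theta\,\E u_0x_j+O(\theta^2)\qquad\mbox{and}\qquad \ii\theta\phi\Lambda_-+O(\theta^2),
\]
uniformly in $j$. Moreover $\E u_0x_j\to\phi\Lambda_+$. The remaining factor $\Psi_j(\theta)$ is the characteristic function of $x_j$ with $4m+2$ terms deleted. By (\ref{prod}), $|\Psi_j(\theta)|\le C\omega_6(\sqrt j\,\theta)$, with $C$ independent of $u$. Hence
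\[
\sum_j\theta^2|\Psi_j(\theta)|\le C,\qquad (|\theta|^3+\theta^4)|\Psi_j(\theta)|\le Cj^{-3/2}.
\]
It follows that
\[
\sup_\theta\sum_{j\ge J}\big|\Gamma_j(\theta)+\phi^2\theta^2\Psi_j(\theta)\Lambda_+\Lambda_-'\big|\to0\qquad(J\to\infty).
\]
This proves (c).

If $\theta\to0$ and $j\theta^2\to y>0$, the central limit theorem gives $\Psi_j(\theta)\to e^{-\phi^2y/2}$. By dominated convergence, $\phi^2\theta^2\sum_{j\ge J}\Psi_j(\theta)\to2$ for each fixed $J$. Therefore
\[
G(\theta)\to\E u_0u_0'+2\sum_{j\ge1}\E u_0u_j'-4\Lambda_+\Lambda_-'\qquad(\theta\to0),
\]
which completes (b).

For (d), Plancherel's identity gives $Q_n(ah)=\int(ah)'T_n(ah)dx$. The operator norm of $aT_n-T_na$ is at most
\[
\int|\hat a(\eta)|\sup_\theta|G(\theta+\eta/d_n)-G(\theta)|\,d\eta .
\]
This tends to zero, because the extension of $G$ is bounded and uniformly continuous. \hfill$\Box$

\subsection{Proof of Lemma \ref{bound}}

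Let $u$ have range $m$, and let $\|u_0\|_2\le1$ and $\|h\|\le1$. Put $z_t=n^{-1/2}h(x_t/d_n)'u_t$. We show that, for all $k$ and all $N\le n$,
\begin{equation}\label{cov}
\sum_{s,t=k+\bar m}^{k+N}|\E_kz_sz_t|\le Cm\,(N/n)^b\qquad\mbox{a.s.}
\end{equation}
Moving the time origin to $k$ only translates $h$ by an $\F_k$-measurable amount, so we take $k=0$. The density bound gives
\begin{equation}\label{one}
\E_0z_t^2\le C\|h\|^2/(n\sigma_t),\qquad t\ge\bar m .
\end{equation}
With (\ref{kar}), this handles the lags $|t-s|<\bar m$. It also allows us to assume $h\in C_c^\infty$. Then Fourier inversion gives
\begin{equation}\label{inv}
\E_0z_sz_{s+j}=\frac1{4\pi^2n}\iint\hat h(\theta-\eta)^*K_{s,j}(\eta/d_n,\theta/d_n)\,\hat h(\theta)\,d\eta\,d\theta .
\end{equation}
By the Cauchy--Schwarz inequality and (\ref{kar}),
\begin{equation}\label{Theta}
\Theta_N(h):=\sum_{j\le N}(nj)^{-1/2}\int|\hat h(\theta)|\,\omega(\sigma_j\theta)\,d\theta\le C(N/n)^{b/2}.
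\end{equation}
Insert (\ref{K1}) in (\ref{inv}). We have $\int|\hat h(\theta-\eta)|\omega(\sigma_s\eta)d\eta\le C\sigma_s^{-1/2}$. So the first term of (\ref{K1}), summed over $s\le N$ and $j\le N'$, contributes at most
\begin{equation}\label{first}
Cm\,(N/n)^{b/2}\,\Theta_{N'}(h).
\end{equation}
For the second term, sum over $j$ before integrating, using (\ref{chi}). Then apply
\begin{equation}\label{young}
\iint|\hat h(\theta-\eta)|\,|\hat h(\theta)|\,F_1(\sigma_s\eta)F_2(\theta)\,d\eta\,d\theta\le C\sigma_s^{-1}\|F_2\hat h\|\int F_1(y)dy,
\end{equation}
which holds for all $F_1,F_2\ge0$. The contribution is at most $Cm\sum_{s\le N}(n\sigma_s)^{-1}$. This proves (\ref{cov}).

For the initial terms, $\E|z_t|\le C(n\sigma_t)^{-1/2}$. By the Cauchy--Schwarz inequality and (\ref{kar}),
\[
\sum_{t\le\min(\bar m,n)}\E|z_t|\le C\sqrt m .
\]
Both $|S_n|$ and $V_n^{1/2}$ are seminorms bounded by $\sum|z_t|$. Together with (\ref{cov}), this gives $\E|S_n|+\E V_n^{1/2}\le C\sqrt m$. The lemma follows from (\ref{dyadic}). \hfill$\Box$

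\subsection{Proof of Lemma \ref{core}}

Since $u$ is simple, we may take $p<\infty$. Its range $m$ is fixed, and constants may now depend on $u$ and on $\sup\|h_n\|$. Write $\rho_n=\rho_n^w[h_n,u]$ and $w_0=1$.

In case (A), $\hat h_n\to0$ pointwise and boundedly. In $\Theta_n(h_n)$, the terms $j\le\delta n$ contribute at most $C\delta^{b/2}$. The others vanish by dominated convergence. Hence
\begin{equation}\label{null}
\Theta_n(h_n)\to0\qquad\mbox{in case (A).}
\end{equation}

\medskip\noindent\emph{Step 1: factorization of the kernel.}
Put
\[
K^0_{s,j}(\eta,\theta)=\Gamma_j(\theta)\,\E_0e^{\ii\eta x_s},\qquad D_{s,j}=\E|K_{s,j}-K^0_{s,j}| .
\]
We claim that, for each $R$, as $\ep\to0$,
\begin{equation}\label{fact}
\Delta_R(\ep):=\sup\big\{(j+1)D_{s,j}(\eta,\theta):\ j+1\le2\ep s,\ d_s|\eta|\le R,\ d_j|\theta|\le R\big\}\to0 .
\end{equation}
Since $d_0=0$, all $\theta$ are allowed when $j=0$.

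Let $i=[\sqrt{s(j+1)}]$. Uniformly as $\ep\to0$, we have $i/s\to0$ and $(j+1)/i\to0$. Write $y=x_{s+j}-x_s$. Then $\|x_s-\E_{s-i}x_s\|_2\le d_i=o(d_s)$. Also $\|\E_{s-i}y\|_2=o(d_j)$ for $j\ge1$. Indeed, this norm is at most $\sqrt j\sum_{k>i}|\phi_k|$ under {\bf SM}, and at most $j(\sum_{k>i}\phi_k^2)^{1/2}\le Cjd_i/i$ under {\bf LM}.

In $K_{s,j}$, replace $\eta x_s+\theta y$ by $\eta\E_{s-i}x_s+\theta(y-\E_{s-i}y)$. This changes the exponent by $o(1)$ in $L^2$. For $j<\bar m$ it therefore changes $K_{s,j}$ by $o(1)$ in $L^1$. For $j\ge\bar m$, use the factorization in Lemma \ref{kernel}.
\begin{itemize}
\item The window factor at $s+j$ is unchanged and is $O(j^{-1/2})$.
\item The window factor at $s$ is $O(j^{-1/2})$, and changes by $O(|\eta|)=o(j^{-1/2})$.
\item The product of the other factors has modulus at most one, and changes by $o(1)$ in $L^1$.
\end{itemize}
So in all cases the change is $o(1/(j+1))$ in $L^1$.

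By independence, the modified kernel equals
\[
\E_0\big[e^{\ii\eta\E_{s-i}x_s}\big]\;\E\big[u_su_{s+j}'e^{\ii\theta(y-\E_{s-i}y)}\big].
\]
The first factor is $\E_0e^{\ii\eta x_s}+o(1)$ in $L^1$. The second is $\Gamma_j(\theta)+o(1/(j+1))$, by the case $\eta=0$ of the preceding argument. Finally $\Gamma_j=O(1/(j+1))$ by (\ref{G1}). This proves (\ref{fact}).

\medskip\noindent\emph{Step 2: conditional second moments.}
Fix $0\le r<r'\le1$. Put $k=[nr]+m$ and $\mathcal J=\{t:k+\bar m\le t\le nr'\}$. We show that
\begin{equation}\label{second}
\E\Big|\E_k\Big[\sum_{s,t\in\mathcal J}w_{|t-s|}z_sz_t-\frac1n\sum_{s\in\mathcal J}\rho_n(x_s/d_n)\Big]\Big|\to0 .
\end{equation}
Move the time origin to $k$, so that $\mathcal J=[\bar m,N]$. This multiplies the Fourier integrands by a factor of modulus one. We have
\[
\hat\rho_n(\eta)=\frac1{2\pi}\int\hat h_n(\theta-\eta)^*G^w(\theta/d_n)\hat h_n(\theta)d\theta .
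\]
Expand the first sum in (\ref{second}) by (\ref{inv}). The second sum is obtained from this expansion by replacing $K$ with $K^0$, and letting $j$ run over all $j\ge0$ instead of $j\le N-s$. Note that $|K^0_{s,j}|\le C\omega(d_s\eta)|\Gamma_j(\theta)|$. For $j\ge\bar m$, this is bounded by the second term of (\ref{K1}).

Fix a small $\ep>0$. We divide the pairs $(s,j)$ into four groups.

(1) \emph{Lags $j>\ep^2n$.} In case (B) their weights vanish for large $n$. In case (A), (\ref{first}), (\ref{chi}) and (\ref{young}) bound their contribution to either sum by
\[
C\Theta_n(h_n)+C\|\omega(\sigma_{[\ep^2n]}\,\cdot)\hat h_n\|\to0 .
\]

In the other three groups $j\le\ep^2n$. There the first term of (\ref{K1}) contributes at most $C\ep^b$ in total, by (\ref{Theta}) and (\ref{first}). We omit it from now on.

(2) \emph{Times $s<\ep n$ or $s>N-\ep^2n$.} By (\ref{one}), (\ref{chi}) and (\ref{young}), each such $s$ contributes at most $C/(n\sigma_s)$. The total is at most $C\ep^b$.

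For the remaining pairs, both sums contain the same terms and $j+1\le2\ep s$ for large $n$. It suffices to bound (\ref{inv}) with absolute values and with $D_{s,j}$ in place of $K_{s,j}$.

(3) \emph{Lags $j\ge\bar m$.} On the set where $d_s|\eta|\le R$ and $1/R\le d_j|\theta|\le R$, use (\ref{fact}). Off this set, $\omega(d_s\eta)^{1/4}\chi(d_j\theta)^{1/2}\le R^{-1/2}$. Apart from the omitted term, therefore,
\[
D_{s,j}\le\big(C_R\Delta_R(\ep)+CR^{-1/2}\big)\,\omega(d_s\eta)^{3/4}\,j^{-1}\chi(d_j\theta)^{1/2}.
\]
The function $\omega^{3/4}$ is integrable. By (\ref{chi}) and (\ref{young}), this group contributes at most $C_R\Delta_R(\ep)+CR^{-1/2}$.

(4) \emph{Lags $j<\bar m$.} First let $j=0$ or $|\theta|\le R'$. By (\ref{K0}) and (\ref{fact}), $D_{s,j}(\eta,\theta)$ is bounded by a function of $d_s\eta$ that is dominated by $C_{R'}\omega$ and tends to zero pointwise as $n\to\infty$. By (\ref{young}), the contribution is $o(1)$.

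Now let $j\ge1$ and $|\theta|>R'$. Integrating first over $\lambda_{s+j}$ gives
\[
|K_{s,j}|\le\varepsilon_j(\theta)\prod_{1\le i\le s/2}|\psi(c_i)|,\qquad
\varepsilon_j(\theta)=\E\big|\E\big(u_0u_j'e^{\ii\theta\phi_0\nu_j}\mid\lambda_t,\ t\ne j\big)\big| .
\]
Also $|\Gamma_j|\le\varepsilon_j$. By the Riemann--Lebesgue lemma and dominated convergence, $\varepsilon_j(\theta)\to0$ as $|\theta|\to\infty$.

With $\vartheta=\theta-\eta$ we have $c_i=\theta a_{s+j-i}-\vartheta a_{s-i}$. By H\"older's inequality, (\ref{coef}) and (\ref{prod}), the integral of the product in either $\theta$ or $\vartheta$, with the other fixed, is at most $C/d_s$. Use Schur's test for $K$ and (\ref{young}) for $K^0$. The contribution is at most $C\max_{1\le j<\bar m}\sup_{|\theta|>R'}\varepsilon_j(\theta)$.

Now let $n\to\infty$, $R'\to\infty$, $\ep\to0$ and $R\to\infty$, in this order. This proves (\ref{second}).

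Let $\rho^{(\delta)}$ be the bounded continuous function with Fourier transform $\hat\rho(\eta)e^{-\delta\eta^2}$. Then
\[
\Big|\E_k\frac1n\sum_{s\in\mathcal J}(\rho_n-\rho^{(\delta)})(x_s/d_n)\Big|\le\frac Cn\sum_{s\le n}\int\big|\hat\rho_n(\eta)-\hat\rho(\eta)e^{-\delta\eta^2}\big|\,\omega(\sigma_s\eta)\,d\eta .
\]
Here $\hat\rho_n\to\hat\rho$ pointwise and boundedly. Use (\ref{kar}) for $s\le\ep n$, and dominated convergence for the other $s$. With (\ref{second}), we obtain
\begin{equation}\label{key}
\lim_{\delta\to0}\limsup_{n\to\infty}\E\Big|\E_k\Big[\sum_{s,t\in\mathcal J}w_{|t-s|}z_sz_t-\int_r^{r'}\rho^{(\delta)}(X_n(v))dv\Big]\Big|=0 .
\end{equation}
The occupation formula, the continuity of $L$ and the bound $\sup_x\E L(1,x)^2<\infty$ give
\begin{equation}\label{occ}
\int_r^{r'}\rho^{(\delta)}(X_v)dv\to\Xi(r')-\Xi(r)\quad\mbox{in }L^1\qquad(\delta\to0).
\end{equation}

\medskip\noindent\emph{Step 3: higher moments and tightness.}
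By {\bf R}, $|z_t|\le\ep_n$ for some constants $\ep_n\to0$. Fix $k$ and $N\le n$. Let $Z_t=\sum_{k<s\le k+t}z_s$ for $t\le N$. This process is adapted to $\F_{k+t+m}$. By (\ref{cov}),
\[
\E\big(|Z_N-Z_t|\mid\F_{k+t+m}\big)\le B:=C\big(\ep_n+(N/n)^{b/2}\big),
\]
and its jumps are at most $B$.

The increment of $Z$ between two stopping times thus has conditional mean absolute value at most $2B$. After any stopping time, $Z$ moves by more than $4B$ with conditional probability at most $1/2$. Iterating gives $P(\max_t|Z_t|>5Bi)\le2^{-i}$. So $\|\max_t|Z_t|\|_\kappa\le C_\kappa B$ for every $\kappa$.

Put $M_n(r)=\sum_{t\le nr}z_t$. Dividing $[0,1]$ into intervals of length $\delta$, we get
\begin{equation}\label{mod}
\limsup_n\E\sup_{|r-r'|\le\delta}|M_n(r)-M_n(r')|^\kappa\le C_\kappa\delta^{\kappa b/2-1}.
\end{equation}
Take $\kappa>2/b$. Then $M_n$ is tight, its limit points are continuous, and $\sup|M_n|$ has bounded moments of all orders.

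\medskip\noindent\emph{Step 4: proof of (A).}
Let $\bar u_s=(\nu_s,u_s')'$. For $t\ge\bar m$, the factorization used in Lemma \ref{kernel} gives
\begin{align*}
|\E_0u_te^{\ii\theta x_t}|&\le C|\theta|\,\omega_6(d_t\theta)\le Ct^{-1/2}\omega(d_t\theta),\\
\sum_{s\ge1}|\E_0u_t\bar u_s'e^{\ii\theta x_t}|&\le C(1+t\alpha_t\theta^2)\,\omega_6(d_t\theta)\le C\omega(d_t\theta).
\end{align*}
In the second line, the terms with $s>t+2m$ vanish. Those with $m<s<t-2m$ have window factors of orders $\alpha_t|\theta|$ and $|\theta|$. Only $O(1)$ other terms remain. In each case, the innovations in $[1,t/2]$ outside the windows supply the factor $\omega_6(d_t\theta)$.

Let $k$ and $\mathcal J$ be as in Step 2. By Fourier inversion and (\ref{null}),
\begin{equation}\label{orth}
\Big|\E_k\sum_{t\in\mathcal J}z_t\Big|+\Big|\E_k\Big[\sum_{t\in\mathcal J}z_t\cdot\frac1{\sqrt n}\sum_{s\in\mathcal J}\bar u_s\Big]\Big|\le C\Theta_n(h_n)\to0 .
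\end{equation}

Take a subsequence along which $(W_n,U_n,X_n,M_n)\Rightarrow(W,U,X,M)$. Let $\mathcal G_r$ be generated by $W$ on $(-\infty,r]$ and by $U,M$ on $[0,r]$. A bounded continuous function of finitely many values of $W_n,U_n,M_n$ up to time $r$ is $\F_k$-measurable. The later increments of $(W_n,U_n)$ are independent of $\F_k$, up to $o_P(1)$. So $(W,U)$ is a $\mathcal G$-Brownian motion.

Test (\ref{key}) and (\ref{orth}) against such functions and pass to the limit. Step 3 supplies uniform integrability. With (\ref{occ}), we find that $M$ is a continuous $\mathcal G$-martingale with
\[
\langle M\rangle=\Xi,\qquad \langle M,W\rangle=0,\qquad \langle M,U\rangle=0 .
\]

For $A>0$ let $T=\inf\{r:\Xi(r)\ge A\}\wedge1$. For real $\tau$, the process
\[
\mathcal E_r=\exp\{\ii\tau M_{r\wedge T}+\tau^2\Xi(r\wedge T)/2\}
\]
is a bounded martingale orthogonal to $(W,U)$. Let $Z$ be a bounded function of $(W,U)$. By It\^o's representation theorem, $Z$ is the sum of a $\mathcal G_0$-measurable variable and a stochastic integral with respect to $(W,U)$. Hence $\E Z\mathcal E_1=\E Z$.

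Since $\Xi(T)$ is a function of $W$, this means that
\[
\E(e^{\ii\tau M_T}\mid W,U)=e^{-\tau^2\Xi(T)/2}.
\]
Letting $A\to\infty$ proves (A).

\medskip\noindent\emph{Step 5: proof of (B).}
Let $O_n$ be the largest absolute value of a sum of at most $\ell$ consecutive $z_t$. By (\ref{mod}), $O_n\to0$ in every $L^\kappa$, and $R_k\le O_n^2/\ell$. Counting the windows near the endpoints gives
\begin{equation}\label{edge}
|V_n-\Xi_n(1)|+\Big|\Xi_n(r')-\Xi_n(r)-\sum_{s,t\in\mathcal J}w_{|t-s|}z_sz_t\Big|\le CO_n^2 .
\end{equation}

Write $\Delta_n=\Xi_n(r')-\Xi_n(r)$. Then $\Delta_n^2\le2\sum_iR_i\sum_{i'\ge i}R_{i'}$, with both indices in $(nr,nr']$. In the inner sum, the terms with $i'\le i+\ell+m+\bar m$ total at most $CO_n^2$. By (\ref{cov}), the others have conditional mean at most $C(r'-r)^b$ given $\F_{i+m}$. Therefore
\[
\E\Delta_n^2\le C\,\E\big[\Delta_n\{O_n^2+(r'-r)^b\}\big].
\]
It follows that $\|\Delta_n\|_2\le C$, and then that
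\begin{equation}\label{qv}
\E\Delta_n^2\le C(r'-r)^b\,\E\Delta_n+o(1).
\end{equation}

Take a subsequence along which $W_n$, $X_n$ and the variables $\Xi_n(r)$, $r$ rational, converge jointly. Call the last limits $\tilde\Xi(r)$. Argue as in Step 4, using (\ref{key}), (\ref{occ}) and (\ref{edge}). This shows that $\tilde\Xi-\Xi$ is a square integrable martingale indexed by the rationals, starting from zero.

Partition $[0,1]$ into $N$ equal intervals. By (\ref{qv}) and Fatou's lemma, the squared increments of $\tilde\Xi$ have total expectation at most $CN^{-b}$. For $\Xi$ the corresponding total also tends to zero, because $\Xi$ is continuous and its total variation is in $L^2$. Martingale increments are orthogonal, so $\tilde\Xi=\Xi$ at all rational points.

Monotonicity of $\Xi_n$ and continuity of $\Xi$ extend the convergence to every $r$. Together with (\ref{edge}), this proves (B). \hfill$\Box$

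\end{document}
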